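# Two-Sided Optimized Schwarz Methods and the Regularity of the Interface

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fourier analysis predicts that the nonoverlapping Schwarz method with different Robin parameters on the two sides of an interface has convergence factor $1-O(h^{1/4})$, against $1-O(h^{1/2})$ for a single parameter. We determine when this is true for the unrelaxed iteration, the operator $\eta-\Delta$ with $\eta>0$, and linear finite elements on quasi-uniform meshes. For two planar subdomains separated by a closed Lipschitz curve, constant parameters achieve the exponent $1/4$ if and only if the curve is of class $C^{1,1/2}$. For $0<\alpha<1/2$, they achieve the exponent $(1-\alpha)/2$ if and only if it is of class $C^{1,\alpha}$. A single polygonal corner makes the Fourier-optimized method diverge on all sufficiently fine meshes. We then show that grading the smaller parameter restores the exponent $1/4$ for every fixed decomposition of a convex polygon into Lipschitz polygons, cross points included.

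**Key words.** optimized Schwarz methods, two-sided Robin conditions, Lipschitz interfaces, Schwarzian derivative, cross points

**AMS subject classifications.** 65N55, 65F10, 65N30, 31A25

## 1. Introduction

Lions [14] introduced Robin transmission conditions to obtain a Schwarz method that converges without overlap. Gander [6] optimized such conditions for two half-planes. On a mesh of size $h$, the best common Robin parameter gives the convergence factor $1-O(h^{1/2})$, and the best second order condition gives $1-O(h^{1/4})$. He also found that tangential derivatives are not needed for the better exponent. Two Robin parameters suffice, of order $h^{-1/4}$ on one side and $h^{-3/4}$ on the other [6, Theorem 4.9 and Corollary 4.10]. Since these formulas are meant for use on general decompositions, one needs to know which of them survive there.

Three lines of work bear on this question. The first concerns equal conditions on both sides. The exponent $1/2$ was established for general geometries by Qin and Xu [19], Lui [15], and Xu and Qin [21], and Lui [16] treated second order conditions. These analyses use the fact that each subdomain solve is then a contraction.

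The second concerns unequal parameters, for which this contraction property is lost. Gander and Xu [10] analyzed circular interfaces by separation of variables. Gander and Dubois [7] showed for a straight interface that a coefficient jump makes the optimized factor independent of $h$. Chen, Xu, and Zhang [3] obtained mesh independence for two general subdomains by adding a relaxation step and placing the parameters outside the spectra of the Dirichlet-to-Neumann maps. Their argument does not cover the parameters of [6], which lie inside these spectra.

The third concerns cross points. Their discretization and their effect on the Robin parameter are studied in [8], [9], and [17]. Claeys and Parolin [4] obtain mesh independent convergence there with nonlocal operators.

To our knowledge, the two-sided prediction has not been decided for geometries in which the variables do not separate. We prove the following results for the unrelaxed iteration with linear elements on quasi-uniform meshes.

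1. For two Lipschitz subdomains with a closed interface, in any dimension, one matrix inequality determines the optimal iteration count up to constant factors (Theorem 3.2).
2. For $\eta-\Delta$ in the plane and $0<\alpha\le1/2$, this count is $O(h^{-(1-\alpha)/2})$ if and only if the interface is $C^{1,\alpha}$. At a polygonal corner it is of order $h^{-1/2}$, and the parameters of [6] give a divergent method for small $h$ (Theorem 4.5).
3. On a closed polygonal interface, a coefficient jump gives mesh independence above a critical contrast, and no improvement in order below it (Theorem 4.6).
4. An explicit grading of the smaller parameter gives the factor $1-ch^{1/4}$ for $\eta-\Delta$ on any fixed decomposition of a convex polygon into Lipschitz polygons (Theorem 5.1). Only Robin conditions and nodewise exchange are used.

The two-sided method turns out to depend on how closely the energies on the two sides of the interface agree at the length scale $\sqrt h$. Comparing these energies is Poincaré's variational problem [13], and we use two classical tools from that subject: harmonic conjugation and the link with the Schwarzian derivative [1].

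## 2. The two-sided Schwarz algorithm for a model problem

We consider
$$(\eta-\Delta)u=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,\qquad \eta>0,\tag{2.1}$$
in a bounded Lipschitz polyhedron $\Omega\subset\mathbb R^d$, $d\ge2$. Until section 5 there are two subdomains: a Lipschitz domain $\Omega_1\Subset\Omega$ with connected boundary $\Gamma$, and $\Omega_2=\Omega\setminus\overline\Omega_1$.

For $h=2^{-j}$, $j$ large, we take shape regular, quasi-uniform triangulations of $\Omega$. Each is split into two subdomains by a union $\Gamma_h$ of element faces. We assume that these subdomains are Lipschitz uniformly in $h$ and differ from the $\Omega_i$ only within distance $Ch$ of $\Gamma$. Then $\Gamma$ and $\Gamma_h$ have Hausdorff distance $O(h)$. An inscribed polygon is the usual example. The constants in $\lesssim$ and $\simeq$ are independent of $h$ and of the Robin parameters.

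Let $W_h$ be the space of traces of linear finite elements on $\Gamma_h$, with the lumped $L^2$ product $\langle\cdot,\cdot\rangle$. Let $a_i$ be the bilinear form of (2.1) on subdomain $i$. The discrete Dirichlet-to-Neumann map $S_i$ is the symmetric operator for which $\langle S_iv,v\rangle$ is the minimum of $a_i(V,V)$ over finite element extensions $V$ of $v$. It is standard [20] that $\langle S_iv,v\rangle\simeq\|v\|^2_{H^{1/2}}$. The inverse inequality, and testing with constants and nodal basis functions, give
$$S_1\simeq S_2,\quad \lambda_{\min}(S_i)\simeq1,\quad \lambda_{\max}(S_i)\lesssim h^{-1},\quad \operatorname{tr}S_i\gtrsim h^{-1}\dim W_h.\tag{2.2}$$

With constant Robin parameters $p_1,p_2>0$, the errors of the Schwarz method satisfy
$$(S_1+p_1)u_1^n=(p_1-S_2)u_2^{n-1},\qquad (S_2+p_2)u_2^n=(p_2-S_1)u_1^{n-1}.$$
We write $p\le q$ for the two parameters, $A$ for the map $S_i$ on the side using $p$, and $B$ for the other one. The convergence factor $\rho$ over two steps is the spectral radius of
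$$T=(B+q)^{-1}(q-A)(A+p)^{-1}(p-B).\tag{2.3}$$
We measure the best possible performance by the asymptotic iteration count
$$N_h=\inf\{(1-\rho)^{-1}:\ p_1,p_2>0,\ \rho<1\}.$$
For $p=q=h^{-1/2}$, the operator $T$ is similar to a product of two symmetric operators of norm at most $1-c\sqrt h$. Hence $N_h\lesssim h^{-1/2}$. The prediction of [6] is $N_h\simeq h^{-1/4}$.

## 3. The min-max problem without Fourier analysis

This section uses only (2.2). It therefore also applies to bounded, measurable, symmetric, uniformly elliptic diffusion coefficients. Let $[\lambda_-,\lambda_+]$ be the smallest interval containing the spectra of $A$ and $B$, and put $\tau=p/q$.

**Lemma 3.1.** *Every eigenvalue $z\notin(-\infty,0]$ of $T$ satisfies*
$$|z|^2\le\max\Big\{\frac p{p+\lambda_-},\frac{\lambda_+}{\lambda_++q}\Big\}.\tag{3.1}$$
*If $\tau\le1/20$ and $1/2\le r\le1$, the following also hold.*

(a) *If $(1+3(1-r))(B^{-1}+1/q)^{-1}<A+p$, then $T$ has no eigenvalue in $(-\infty,-r]$.*

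(b) *If $T$ has no eigenvalue in $(-\infty,-r)$, then $(2-r)(B^{-1}+4/q)^{-1}\le A+4p$.*

*Proof.* Let $M=(B-p)(B+q)^{-1}$, so that $-\tau<M<1$. The operator $T$ is similar to $(1-(p+q)(A+p)^{-1})M$. An eigenvector $y$ of this operator satisfies
$$(A+p)u=(p+q)My,\qquad u=(M-z)y.\tag{3.2}$$

Suppose $z$ is not real. The number $\langle(A+p)u,u\rangle=(p+q)(\|My\|^2-\bar z\langle My,y\rangle)$ is real, so $\langle My,y\rangle=0$. Thus $\|u\|^2=\|My\|^2+|z|^2\|y\|^2$, and $(1-M)(M+\tau)>0$ gives $\|My\|^2\le\tau\|y\|^2$. It follows that
$$p+\lambda_-\le\frac{(p+q)\tau}{\tau+|z|^2},$$
which implies (3.1).

By (3.2), a real $z$ outside the spectrum of $M$ is an eigenvalue exactly when the symmetric operator $G(z)=A-F_z(B)$ is singular, where
$$F_z(x)=\frac{(p+q)m}{m-z}-p=\frac{(1-z)pq-(q+zp)x}{p+zq-(1-z)x},\qquad m=\frac{x-p}{x+q}.\tag{3.3}$$
If $z$ exceeds the maximum in (3.1), then $F_z$ is decreasing on $[0,\lambda_+]$ and $F_z(0)<\lambda_-$. So $G(z)>0$, which completes the proof of (3.1).

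For $z=-r$ we have
$$F_{-r}(x)=\frac{\kappa x-\sigma p}{1+\sigma x/q},\qquad \kappa=\frac{1-r\tau}{r-\tau},\qquad \sigma=\frac{1+r}{r-\tau},$$
with $1-r\le\kappa-1\le3(1-r)$ and $2\le\sigma\le4$. We claim that
$$\frac{\kappa x}{1+4x/q}-4p\le F_{-r}(x)\le\frac{\kappa x}{1+x/q}-p.\tag{3.4}$$
The lower bound is immediate, and so is the upper bound for $x\le q/\sigma$. For $x\ge q/\sigma$, the increasing function $x/(1+x/q)-x/(1+\sigma x/q)$ is at least $q(\sigma-1)/(2\sigma(\sigma+1))\ge q/20\ge p$. This proves (3.4).

For $z\le-r$, the first form in (3.3) gives $F_z\le\max(F_{-r},-p)$. So $F_z$ also obeys the upper bound in (3.4), and (a) follows. In case (b), $G(z)$ is nonsingular for $z<-r$ and tends to $A+p$ as $z\to-\infty$. Hence $G(-r)\ge0$, and we apply the lower bound. ∎

**Theorem 3.2 (optimal two-sided performance).** *Let $\nu_h$ be the least $n\ge1$ such that*
$$(1+1/n)(B^{-1}+nh)^{-1}\le A+n\tag{3.5}$$
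*for $(A,B)=(S_1,S_2)$ or $(S_2,S_1)$. Then $N_h\simeq\nu_h$.*

*Proof.* Let $n=\nu_h$. If $n^2h\le1/20$, Lemma 3.1 with $p=n$, $q=1/(nh)$, and $r=1-1/(4n)$ gives $1-\rho\gtrsim1/n$. Otherwise $N_h\lesssim h^{-1/2}\lesssim n$.

Conversely, let $p\le q$ give $\rho=1-1/N<1$. From (2.3),
$$(1-T)^{-1}=(p+q)^{-1}(A+B)^{-1}(A+p)(B+q).$$
On expanding the last two factors, all four terms have nonnegative trace. Moreover $\operatorname{tr}((A+B)^{-1}AB)=\operatorname{tr}((A^{-1}+B^{-1})^{-1})\gtrsim\operatorname{tr}A$. The eigenvalues of $(1-T)^{-1}$ have modulus at most $N$, so (2.2) gives $1/(qh)\lesssim N$.

Next we show $p\lesssim N$. By (2.2) there are a constant $C_*$ and a unit vector $y$ with $\langle(A+8B)y,y\rangle\le C_*/2$. If $p\le2C_*$ or $pq\le4C_*\lambda_+$, the claim follows from $N\ge1$ or from $1/(qh)\lesssim N$. Otherwise put $z_0=1-C_*/p$. For $z\in[z_0,1]$ and $0\le x\le\lambda_+$, the denominator $p+zq-(1-z)x$ lies in $[q/4,2q]$. Hence $F_{z_0}(x)\ge C_*/2-8x$, and $G(z_0)$ is not positive definite. Since $G(1)=A+B>0$, there is an eigenvalue in $[z_0,1)$, and $N\ge p/C_*$.

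If $\tau\le1/20$, Lemma 3.1(b) with $r=1-1/(2N)$ now gives (3.5) with $n=CN$. If $\tau>1/20$, then $N^2\gtrsim p/(qh)\gtrsim1/h$, while (3.5) always holds for $n=\sqrt{2/h}$. ∎

To verify such inequalities, write an arbitrary vector as $u=(1+A/q)v$. Since $\langle(B^{-1}+1/q)^{-1}u,u\rangle=\min_y(\langle By,y\rangle+q\|u-y\|^2)$, we have
$$\begin{aligned}\langle(B^{-1}+1/q)^{-1}u,u\rangle&\le\langle Bv,v\rangle+\|Av\|^2/q,\\ \langle(A+p)u,u\rangle&\ge\langle Av,v\rangle+2\|Av\|^2/q+p\|v\|^2.\end{aligned}\tag{3.6}$$

**Lemma 3.3.** *If $\tau\le1/20$ and $B\le A+\frac12(p+A^2/q)$, then $1-\rho\gtrsim\min\{1/p,\sqrt\tau,qh\}$.*

*Proof.* Put $e=p\|v\|^2+\|Av\|^2/q\ge2\sqrt\tau\langle Av,v\rangle$. The second left-hand side in (3.6) exceeds the first by at least $e/2$. The first is at most $\langle Av,v\rangle+3e/2\le e/\sqrt\tau$. So Lemma 3.1(a) applies with $r=1-\sqrt\tau/8$, and (3.1) bounds the other eigenvalues. ∎

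## 4. Dependence on the interface

### 4.1. Reduction to the continuous level

We return to (2.1). Let $\|\cdot\|$ and $\|\cdot\|_1$ denote the $L^2$ and $H^1$ norms on an interface. For $u\in H^1(\Gamma)$, let $U$ solve $(\eta-\Delta)U=0$ off $\Gamma$, with $U=u$ on $\Gamma$ and $U=0$ on $\partial\Omega$. Let $U_i$ be its restriction to $\Omega_i$, let $E_i(u)$ be the energy of $U_i$, and put $t=\operatorname{dist}(\cdot,\Gamma)$.

We use the estimates of Dahlberg, Jerison and Kenig, and Verchota for Lipschitz domains [11], [12], in the form
$$\int_{t<s}|U|^2\lesssim s\|u\|^2,\qquad \int_{t<s}|\nabla U|^2\lesssim s\|u\|_1^2\qquad(s>0),\tag{4.1}$$
$$\|U_i\|_{H^{3/2}(\Omega_i)}\lesssim\|u\|_1\simeq\|\partial_nU_i\|.\tag{4.2}$$
The term $\eta U$ is handled by subtracting a volume potential. The constants are controlled by the Lipschitz character, so the same estimates hold uniformly for $\Gamma_h$.

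The quantity that governs the algorithm is
$$\delta(h)=\sup_{0\ne u\in H^1(\Gamma)}\frac{|E_2(u)-E_1(u)|}{\|u\|^2+h\|u\|_1^2}.\tag{4.3}$$
It does not involve the mesh. It is nonincreasing in $h$, and $\delta(h/2)\le2\delta(h)$.

**Lemma 4.1.** *We have $\|S_iv\|\simeq\|v\|_1$ on $W_h$. For each $u\in H^1(\Gamma)$ there is a $v\in W_h$ with*
$$\|v\|\lesssim\|u\|,\qquad\|v\|_1\lesssim\|u\|_1,\qquad|\langle S_iv,v\rangle-E_i(u)|\lesssim h\|u\|_1^2\quad(i=1,2).$$
*Conversely, for each $v\in W_h$ there is a $u\in H^1(\Gamma)$ with $\|u\|\lesssim\|v\|$, $\|u\|_1\lesssim\|v\|_1$, and energy differences $O(h\|v\|_1^2)$.*

*Proof.* Suppose first that $\Gamma=\Gamma_h$. Let $V$ and $V_h$ be the exact and discrete minimal energy extensions of $v\in W_h$ to subdomain $i$. By (4.2) and Céa's lemma, $\|V-V_h\|_{H^1}^2\lesssim h\|v\|_1^2$. Hence $0\le\langle S_iv,v\rangle-E_i(v)\lesssim h\|v\|_1^2$. For $y\in W_h$ with discrete extension $Y_h$,
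$$|\langle S_iv,y\rangle|=\Big|\int_{\Gamma}\partial_nV\,y+a_i(V_h-V,Y_h)\Big|\lesssim\|v\|_1\|y\|.$$

For the reverse bound, $V_h$ is the Galerkin approximation to a Neumann problem whose data have $L^2$ norm $\simeq\|S_iv\|$. By (4.2), the exact trace has $H^1$ norm $\lesssim\|S_iv\|$, and it differs from $v$ by $O(h^{1/2}\|S_iv\|)$ in $H^{1/2}$. Comparing $v$ with the Clément interpolant of that trace and using the inverse inequality gives $\|v\|_1\lesssim\|S_iv\|$.

Given $u$, let $v$ be its Clément interpolant. This is stable in both norms, and $\|u-v\|\lesssim h\|u\|_1$. By (4.2), $|E_i(u)-E_i(v)|\lesssim\|u+v\|_1\|u-v\|\lesssim h\|u\|_1^2$.

It remains to transfer functions between $\Gamma$ and $\Gamma_h$. The argument is the same in both directions, so let $u\in H^1(\Gamma)$. Near $\Gamma$, convolve $U$ with a radial mollifier of radius $h$, normalized to reproduce solutions of $(\eta-\Delta)U=0$. The result $U'$ equals $U$ outside a strip $Z=\{t<Ch\}$, which we choose to contain an $h$-neighborhood of $\Gamma_h$. By (4.1),
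$$\|U'\|_Z^2+h^2\|\nabla U'\|_Z^2\lesssim h\|u\|^2,\qquad\|\nabla U'\|_Z^2+h^2\|D^2U'\|_Z^2\lesssim h\|u\|_1^2.$$
So the trace $u'$ of $U'$ on $\Gamma_h$ satisfies $\|u'\|\lesssim\|u\|$ and $\|u'\|_1\lesssim\|u\|_1$. The energy of $U'$ on side $i$ of $\Gamma_h$ is $E_i(u)+O(h\|u\|_1^2)$. It exceeds the minimal energy for the trace $u'$ by the squared dual norm of $(\eta-\Delta)U'$. This residual is supported in $Z$, so Friedrichs' inequality bounds the excess by $Ch^2\|(\eta-\Delta)U'\|_Z^2\lesssim h\|u\|_1^2$. ∎

In the plane, let $E_1^0(u)$ and $E_2^0(u)$ be the Dirichlet integrals of the bounded harmonic extensions of $u$ to $\Omega_1$ and to $\mathbb R^2\setminus\overline\Omega_1$. Then
$$0\le E_i(u)-E_i^0(u)\lesssim\|u\|^2.\tag{4.4}$$
The first inequality is Dirichlet's principle. For the second, multiply the harmonic extension $H$ by a cutoff $\chi\in C_0^\infty(\Omega)$ equal to one near $\overline\Omega_1$. Then use $\int|\nabla(\chi H)|^2=E_i^0(u)+\int|\nabla\chi|^2H^2$ and $\|H\|_{L^2(\Omega)}\lesssim\|u\|$.

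The next lemma is a form of the classical symmetry of the planar Neumann–Poincaré spectrum [13]. It shows that exchanging the two parameters cannot help.

**Lemma 4.2.** *Let $d=2$ and $\{i,j\}=\{1,2\}$. For each $u\in H^1(\Gamma)$ there is a $\tilde u$ with $\|\tilde u\|\lesssim\|u\|$, $\|\tilde u\|_1\lesssim\|u\|_1$, and*
$$E_j(\tilde u)-E_i(\tilde u)\ge E_i(u)-E_j(u)-C\|u\|^2.$$

*Proof.* By (4.4) we may work with $E_1^0$ and $E_2^0$. After an inversion we may assume $i=1$. Let $\tilde u$ be the trace, with mean zero, of the harmonic conjugate of the interior extension of $u$. Its tangential derivative is the normal derivative of that extension, so $\|\tilde u\|_1\lesssim\|u\|_1$. For $y\in H^1(\Gamma)$ with interior harmonic extension $Y$,
$$\Big|\int_\Gamma\tilde u\,y'\Big|=\Big|\int_\Gamma u\,\partial_nY\Big|\lesssim\|u\|\,\|y'\|,$$
so $\|\tilde u\|\lesssim\|u\|$. Stokes' theorem, applied inside and then outside $\Gamma$, gives
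$$E_1^0(\tilde u)=E_1^0(u)=\Big|\int_\Gamma u\,d\tilde u\Big|\le\tfrac12\big(E_2^0(u)+E_2^0(\tilde u)\big).$$
Rearranging proves the claim. ∎

**Theorem 4.3 (iteration count and energy difference).** *In every dimension, $N_h\lesssim h^{-1/4}+\delta(h)$. If $d=2$, then*
$$N_h\simeq h^{-1/4}+\delta(h),$$
*and any parameters $p\le q$ with $\rho\le1$ satisfy*
$$|E_2(u)-E_1(u)|\lesssim(1+p)\|u\|^2+(h+1/q)\|u\|_1^2\quad\text{for all }u\in H^1(\Gamma).\tag{4.5}$$

*Proof.* Lemma 4.1 gives, for either ordering,
$$B\le A+C(1+\delta(h))(1+hA^2).\tag{4.6}$$
Let $n$ be a large constant multiple of $h^{-1/4}+\delta(h)$, and set $p=n$, $q=1/(nh)$. If $n^2h\le1/20$, Lemma 3.3 gives $1-\rho\gtrsim1/n$, because $\sqrt\tau=n\sqrt h\ge1/n$. Otherwise $N_h\lesssim h^{-1/2}\lesssim n$.

For the lower bound, let $n=\nu_h$, with $(A,B)=(S_i,S_j)$ in (3.5). Since $(B^{-1}+s)^{-1}\ge B-sB^2$, Lemma 4.1 gives
$$E_j(u)-E_i(u)+n^{-1}E_j(u)\lesssim n(\|u\|^2+h\|u\|_1^2).\tag{4.7}$$
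Dropping $n^{-1}E_j(u)$ and applying Lemma 4.2 shows that $\delta(h)\lesssim n$. Inserting this in (4.7) gives $E_j(u)\lesssim n^2(\|u\|^2+h\|u\|_1^2)$. A bump function of width $\sqrt h$ then yields $1\lesssim n^2\sqrt h$. Theorem 3.2 completes the lower bound.

If $\tau\le1/20$, (4.5) follows in the same way from Lemma 3.1(b) with $r=1$ and Lemmas 4.1 and 4.2. If $\tau>1/20$, it follows from $E_i(u)\lesssim\|u\|\|u\|_1$. ∎

### 4.2. The regularity threshold

For $d=2$, identify $\mathbb R^2$ with $\mathbb C$. Let $\Phi$ map $\Omega_1$ conformally onto the unit disc, and let $\mathcal S\Phi=\Phi'''/\Phi'-\frac32(\Phi''/\Phi')^2$ be its Schwarzian derivative, which is the same for all such maps.

**Lemma 4.4.** *Let $0<\alpha<1$. If $\Gamma$ is $C^{1,\alpha}$, then $\delta(h)\lesssim h^{-(1-\alpha)/2}$ for $h\le1$. If $d=2$, the converse holds.*

*Proof.* Let $\Gamma$ be $C^{1,\alpha}$. Whitney's extension theorem provides a defining function $\varrho\in C^{1,\alpha}$ near $\Gamma$, smooth off $\Gamma$, with $|\nabla\varrho|\simeq1$ and $|D^2\varrho|\lesssim t^{\alpha-1}$. The map
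$$R(x)=x-2\varrho\nabla\varrho/|\nabla\varrho|^2$$
fixes $\Gamma$, and its derivative is an orthogonal reflection up to $O(t^\alpha)$. It is therefore a diffeomorphism near $\Gamma$ that exchanges the two sides.

With a fixed cutoff $\chi$ equal to one near $\Gamma$, use $(\chi U_i)\circ R^{-1}$ as a competitor for $E_j(u)$. The energy of $\chi U_i$ is $E_i(u)+\int|\nabla\chi|^2U_i^2$, so
$$E_j(u)-E_i(u)\lesssim\|u\|^2+\int_{\operatorname{supp}\chi}t^\alpha|\nabla U|^2.$$
By (4.1), the region $t<\sqrt h$ contributes $O(h^{(1+\alpha)/2}\|u\|_1^2)$. By Caccioppoli's inequality and (4.1), a layer $s<t<2s$ contributes $O(s^{\alpha-1}\|u\|^2)$. Summing over dyadic $s\ge\sqrt h$ proves the first assertion.

For the converse, fix $w\in\Omega_1$ and $|c|=1$, and normalize $\Phi(w)=0$. We test with the dipole
$$u_c(z)=\operatorname{Re}\frac c{z-w}.$$
It is its own exterior extension, so $E_2^0(u_c)=\int_{\mathbb C\setminus\Omega_1}|z-w|^{-4}$ does not depend on $c$. Its interior extension is $H=\operatorname{Re}k$, where
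$$k(z)=\frac c{z-w}-\frac{c\,\Phi'(w)}{\Phi(z)}+\overline{c\,\Phi'(w)}\,\Phi(z).$$
Taylor expansion gives $k'(w)=\frac c6\mathcal S\Phi(w)+\bar c\,|\Phi'(w)|^2$. We have $E_1^0(u_c)+E_2^0(u_c)=\int_\Gamma(u_c\partial_nH-H\partial_nu_c)$, with $n$ pointing out of $\Omega_1$. Green's formula moves this integral to a small circle about $w$, and we find
$$E_1^0(u_c)+E_2^0(u_c)=2\pi\operatorname{Re}(ck'(w))=2\pi|\Phi'(w)|^2+\frac\pi3\operatorname{Re}\big(c^2\mathcal S\Phi(w)\big).$$

With $t=t(w)$ we have $\|u_c\|^2\lesssim t^{-1}$ and $\|u_c\|_1^2\lesssim t^{-3}$. Subtracting the identities for $c$ and $ic$ and using (4.4) gives
$$|\mathcal S\Phi(w)|\lesssim t^{-1}+\max_{|c|=1}|E_2(u_c)-E_1(u_c)|\lesssim t^{-1}\big(1+\delta(t^2)\big).\tag{4.8}$$
Our hypothesis thus implies $|\mathcal S\Phi|\lesssim t^{\alpha-2}$.

The passage from this bound to regularity belongs to classical function theory (cf. [18]), and we include the argument. Let $\Psi=\Phi^{-1}$ and $s=1-|\xi|$. Koebe's theorem gives $t(\Psi(\xi))\simeq s|\Psi'(\xi)|$, so the chain rule for the Schwarzian yields $|\mathcal S\Psi|\lesssim t^\alpha s^{-2}$. The Riemann map onto a Lipschitz domain is Hölder continuous. Hence $|\mathcal S\Psi|\lesssim s^{\beta-2}$ for some $\beta\in(0,1)$.

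The function $y=(\Psi')^{-1/2}$ solves $y''=-\frac12(\mathcal S\Psi)y$. Integrating twice along radii and applying Gronwall's lemma shows that $y$ is bounded. Thus $|y'|\lesssim s^{\beta-1}$, and $y$ is $C^\beta$ on the closed disc.

Suppose $y$ vanished at a boundary point. Along that radius, the differential equation improves $|y|\lesssim s^\gamma$ to $|y|\lesssim s^{\gamma'}$ for any $\gamma'<\min(1,\gamma+\beta)$. After finitely many steps $|y|\lesssim s^{3/4}$, that is, $|\Psi'|\gtrsim s^{-3/2}$. This contradicts Cauchy's estimate for the bounded function $\Psi$.

So $\Psi'$ is continuous and nonzero on the closed disc, and $t\simeq s$. Repeating the argument with $\beta=\alpha$ gives $\Psi'\in C^\alpha$, and $\Gamma$ is $C^{1,\alpha}$. ∎

We say that $\Gamma$ has a *polygonal corner* if, near some point, it consists of two segments meeting at an angle $\theta\ne\pi$.

**Theorem 4.5 (regularity threshold).** *Let $d=2$, in the setting of section 2. Then $h^{-1/4}\lesssim N_h\lesssim h^{-1/2}$, and the following hold.*

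(a) *For $0<\alpha\le1/2$, we have $N_h=O(h^{-(1-\alpha)/2})$ if and only if $\Gamma$ is $C^{1,\alpha}$.*

(b) *Let $p\simeq h^{-1/4}$ and $q\simeq h^{-3/4}$, assigned to the sides in either order. If $\Gamma$ is $C^{1,\alpha}$ with $\alpha>1/2$, then $\rho\le1-ch^{1/4}$ for small $h$. If $\Gamma$ is not $C^{1,1/2}$, then $\rho>1$ for infinitely many $h$.*

(c) *If $\Gamma$ has a polygonal corner, then $N_h\simeq h^{-1/2}$. There is also a $c>0$ such that $\rho>1$ whenever $(1+p)(h+1/q)<c$, in either order. In particular, the parameters in* (b) *give divergence for all small $h$.*

*Proof.* The general bounds and (a) follow from section 2, Theorem 4.3, and Lemma 4.4.

In (b), $\alpha>1/2$ gives $\delta(h)=o(h^{-1/4})$, so (4.6) and Lemma 3.3 apply. If $\rho\le1$ for all small $h$, then (4.5) gives $\delta(h)\lesssim h^{-1/4}$, and $\Gamma$ is $C^{1,1/2}$.

For (c), place the corner at the origin. By Schwarz reflection, $\Phi(w)=\phi(w^{\pi/\theta})$ with $\phi$ conformal near zero. Hence
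$$w^2\mathcal S\Phi(w)\to\tfrac12(1-\pi^2/\theta^2)\ne0,$$
and $|\mathcal S\Phi|\simeq t^{-2}$ on the bisector for small $t$. By (4.8), $\delta(h)\gtrsim h^{-1/2}$. If $\rho\le1$, then (4.5) and the first inequality in (4.8) give $1\lesssim(1+p)t+(h+1/q)/t$ for all small $t$. Taking $t$ to be a small multiple of $1/(1+p)$ shows that $(1+p)(h+1/q)\gtrsim1$. ∎

The "if" part of (a) and the first assertion of (b) hold in every dimension, with the same proofs.

### 4.3. Jumping coefficients

Let $\Gamma=\Gamma_h$ be a fixed polygon in the plane with angles $\theta_k$, and put
$$K=\max_k\frac{\max(\theta_k,2\pi-\theta_k)}{\min(\theta_k,2\pi-\theta_k)}.$$
This number and the angular reflections below are known from transmission problems with sign-changing coefficients [2].

**Theorem 4.6 (critical contrast).** *Replace $a_1$ by $\mu a_1$, with $\mu>0$ fixed. Then $N_h\simeq1$ if $\max(\mu,1/\mu)>K$, and $N_h\simeq h^{-1/2}$ if $\max(\mu,1/\mu)<K$.*

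*Proof.* Near a vertex, map one sector onto the other by preserving the radius and rescaling the angle. Elsewhere use mirror reflection. These local maps $R_k$ fix $\Gamma$ and increase Dirichlet integrals by at most the factor $K$.

Take a partition of unity $\chi_k$ near $\Gamma$, cut off outside an $\epsilon$-neighborhood. The competitor $\sum_k\chi_k\,(U_i\circ R_k)$, convexity, and (4.1) give
$$E_j(u)\le K(1+C\epsilon)E_i(u)+C_\epsilon\|u\|^2.$$
If the contrast exceeds $K$, let $A$ belong to the side with the larger coefficient. Lemma 4.1 gives $B\le\vartheta A+C(1+hA^2)$ with $\vartheta<1$. By (3.6), inequality (3.5) holds for a large fixed $n$.

Now let $1/K<\mu<K$, and take a vertex where $K$ is attained. In logarithmic coordinates, an infinite sector of angle $\theta$ is a strip of width $\theta$. Equal data on its two sides have energy symbol $2\xi\tanh(\xi\theta/2)$, and opposite data have symbol $2\xi\coth(\xi\theta/2)$. Slowly varying, compactly supported data therefore produce energy ratios arbitrarily close to both $K$ and $1/K$. So $E_2-\mu E_1$ takes both signs for the two infinite sectors.

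Shrink these data to size $\sqrt h$. The sector solutions decay like a power of the radius, so cutting them off shows that the energies in the $\Omega_i$ tend to the sector energies. Inequality (4.7), with $\mu E_1$ in place of $E_1$, gives $1\lesssim\nu_h\sqrt h$ for either ordering. ∎

For a square inclusion, the critical contrast is 3.

## 5. Graded two-sided conditions with cross points

Theorem 4.5(c) traces the divergence to errors concentrated at a corner on a scale between $1/q$ and $1/p$. This suggests letting the two parameters merge near the vertices.

Let $\Omega$ be a convex polygon with a fixed decomposition into Lipschitz polygons $\Omega_1,\dots,\Omega_J$, resolved by shape regular, quasi-uniform triangulations. Let $r$ be the distance to the set of all subdomain vertices. These vertices divide the interfaces into *edges*, each shared by two subdomains.

On $\Omega_i$ we use linear elements vanishing on the sides contained in $\partial\Omega$. Let $W$ be the product of their trace spaces, with the lumped inner product, and let $A=\operatorname{diag}(S_i)$. Let $\Pi$ be the orthogonal reflection of $W$ in the subspace of traces of global finite element functions in $H_0^1(\Omega)$. It swaps the two values at an edge node. At an interior vertex it replaces each value by twice the weighted mean minus that value, and on $\partial\Omega$ it changes the sign. This is a local exchange of the complete communication type [9], [17].

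Set
$$q=h^{-3/4},\qquad\omega=\min\{q,\ h^{-1/4}r^{-5/6}\}.\tag{5.1}$$
On each edge, assign $q$ to one side and $\omega$ to the other, in any order. At vertices use $q$. Let $P$ be the resulting diagonal operator on $W$. The transmission condition is
$$\partial_nu^n+Pu^n=-\Pi\partial_nu^{n-1}+P\Pi u^{n-1},\tag{5.2}$$
with the variational discrete normal derivative. The finite element solution of (2.1) is a fixed point.

**Theorem 5.1 (graded two-sided Robin conditions).** *There are $c,h_0>0$, depending on the decomposition, $\eta$, and the mesh regularity, such that the two-step convergence factor of* (5.1)–(5.2) *satisfies $\rho\le1-ch^{1/4}$ for $h\le h_0$.*

### 5.1. Two identities for eigenvectors

Put $B=\Pi A\Pi$ and $Q=\Pi P\Pi$. Then $Q$ is diagonal, and $\{P,Q\}=\{\omega,q\}$ in each component. Two steps of the error iteration are similar to $(B+Q)^{-1}(Q-A)(A+P)^{-1}(P-B)$. Write
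$$\ell=|\log h|,\qquad r_0=h^{3/5},\qquad\varepsilon=(qr_0)^{-1}=h^{3/20}.$$
We have $P=Q=q$ for $r\le r_0$, and $1/r\lesssim\varepsilon\omega$ for $r\ge r_0/8$.

With $\|u\|_A^2=\langle Au,u\rangle$, the edge and vertex lemmas of substructuring theory [20, Chapter 4] give
$$\|\Pi u\|_A\lesssim\ell\|u\|_A.\tag{5.3}$$
The logarithmic Hardy inequality gives $\|Y/(r+r_0)\|_{L^2(\Omega_i)}\lesssim\ell\|Y\|_{H^1(\Omega_i)}$. So if $|\psi|\le1$ and $|\nabla\psi|\lesssim1/(r+r_0)$, then
$$\|\psi Y\|_{H^1}\lesssim\ell\|Y\|_{H^1},\qquad\|I_h(\psi Y_h)\|_{H^1}\lesssim\ell\|Y_h\|_{H^1}.\tag{5.4}$$
Here $Y_h$ is a finite element function, $I_h$ is nodal interpolation, and norms are taken subdomain by subdomain.

Let $v$ be an eigenvector with eigenvalue $1/\zeta$, where $|\zeta|\le2$. Put $u=(A+P)^{-1}(P-B)v$, $f=Au$, and $g=Bv$. Solving the two transmission conditions componentwise gives
$$v=u+(\zeta-1)w,\qquad g=-f+(\zeta-1)Pw,\qquad w=\frac{Qu-f}{P+Q}.\tag{5.5}$$
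In particular $u\ne0$. Define, again componentwise,
$$e=\frac{|f|^2+PQ|u|^2}{P+Q},\qquad m=\frac{Q-P}{Q+P}.$$
For a function $0\le\chi\le1$ of position, set
$$a_\chi=\operatorname{Re}\langle\chi f,u\rangle,\qquad a'_\chi=\operatorname{Re}\langle\chi g,v\rangle,\qquad b_\chi=\langle\chi e,1\rangle,$$
$$\gamma_\chi=\operatorname{Im}\langle\chi mf,u\rangle,\qquad D_\chi=\langle\chi f,v\rangle-\langle\chi u,g\rangle.$$
We omit the index when $\chi=1$.

Since $(Pu-f)\bar w=e-\operatorname{Re}(f\bar u)-im\operatorname{Im}(f\bar u)$, substitution of (5.5) yields
$$D_\chi=(1+\bar\zeta)a_\chi+(1-\bar\zeta)(b_\chi-i\gamma_\chi),\tag{5.6}$$
$$a_\chi+a'_\chi=\operatorname{Re}\big[(\bar\zeta-1)(b_\chi-a_\chi-i\gamma_\chi)\big]+|\zeta-1|^2\langle\chi Pw,w\rangle.\tag{5.7}$$
If $\chi$ is supported in $r\le r_0$, then $Pu-f=2qw$ on its support, and (5.7) reduces to a local form of Lions' energy identity,
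$$a_\chi+a'_\chi=(|\zeta|^2-1)\,q\,\langle\chi w,w\rangle.\tag{5.8}$$

From (5.5) we also obtain
$$\frac{|f|^2+|g|^2}q+\omega(|u|^2+|v|^2)+P|w|^2\lesssim e\le\frac{|f|^2}q+\omega|u|^2.\tag{5.9}$$
Consequently,
$$|a_\chi|+|a'_\chi|\lesssim h^{-1/4}b,\qquad b\lesssim h^{-1/4}a.\tag{5.10}$$
The first bound uses $q/\omega\lesssim h^{-1/2}$. The second uses $\|f\|^2\lesssim a/h$, and Hölder's inequality with $r^{-5/6}\in L^{7/6}(\partial\Omega_i)$ and $H^{1/2}(\partial\Omega_i)\subset L^{14}(\partial\Omega_i)$.

### 5.2. Localization

Let $U_h$ and $V_h$ be the discrete minimal energy extensions of $u$ and $\Pi v$. On each mesh segment, let $\tilde f$ be the linear function such that $\int\tilde fy$ equals the trapezoidal rule for $fy$ for all linear $y$. Then $U_h$ is the Galerkin approximation to the subdomain solutions $U$ of $(\eta-\Delta)U=0$ with Neumann data $\tilde f$ on the interfaces and zero Dirichlet data on the outer sides. Define $V$ in the same way from $\Pi g$.

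Because $\Omega$ is convex, the boundary condition changes type only at angles at most $\pi$. For $L^2$ Neumann data, these problems therefore have $H^{1+s}$ regularity for every $s<1/2$ [5]. Take $s=9/20$, so that $h^{2s}q=\varepsilon$. Céa's lemma, duality, and (5.9) give
$$\|U-U_h\|_{H^1(\Omega_i)}^2\lesssim\varepsilon b,\qquad q\|U-U_h\|^2_{L^2(\partial\Omega_i)}\lesssim\varepsilon^2b.\tag{5.11}$$

Let $U^*$ be the nontangential maximal function, for cones of a large fixed aperture. Since $|U|$ is subharmonic, Dahlberg's theorem [12] gives $U^*\lesssim(\mathcal M|U|^\beta)^{1/\beta}$ for some $\beta<2$, where $\mathcal M$ is the Hardy–Littlewood maximal operator on $\partial\Omega_i$. The weight $\omega$ belongs to Muckenhoupt's class $A_1$, uniformly in $h$. Hence
$$\int_{\partial\Omega_i}\omega\,(U^*)^2\lesssim\int_{\partial\Omega_i}\omega|U|^2\lesssim b.\tag{5.12}$$
The estimates (5.11) and (5.12) also hold for $V$.

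By a *cutoff* we mean a function $\psi=\hat\psi(r/r_0)$, where $\hat\psi$ is a fixed smooth function with values in $[0,1]$ that is constant on $[0,1/8]$ and on $[1,\infty)$. Let $\mathcal E$ denote the sum of the subdomain energies.

**Lemma 5.2.** *If $\psi$ is a cutoff and $\chi=\psi^2$, then*
$$a_\chi=\mathcal E(\psi U)+O(\varepsilon b),\qquad a'_\chi=\mathcal E(\psi V)+O(\varepsilon b).$$
*If also $\hat\psi(0)=0$, then $|D_\chi|\lesssim\ell\varepsilon b$ and $|\gamma_\chi|\lesssim b$.*

*Proof.* We have $\langle\chi f,u\rangle=\int\tilde f\,\overline{I_h(\chi u)}$, with $\|\tilde f\|\lesssim\sqrt{qb}$. Since $\chi$ varies only where $\omega\simeq q$,
$$\|I_h(\chi u)-\chi u\|\lesssim(h/r_0)\sqrt{b/q}\le\varepsilon\sqrt{b/q}.$$
Together with (5.11), this lets us replace $\langle\chi f,u\rangle$ by $\sum_i\int_{\partial\Omega_i}\chi\,\partial_nU\,\bar U$, with error $O(\varepsilon b)$. The same applies to $\langle\chi g,v\rangle$. When $\chi$ vanishes near the vertices, it applies to all the pairings, edge by edge.

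Green's formula gives
$$\operatorname{Re}\sum_i\int_{\partial\Omega_i}\psi^2\partial_nU\,\bar U=\mathcal E(\psi U)-\int_\Omega|\nabla\psi|^2|U|^2.$$
The last integral is at most $Cr_0^{-1}\sum_i\int_{\partial\Omega_i\cap\{r\le Cr_0\}}(U^*)^2\lesssim b/(qr_0)=\varepsilon b$. The same holds for $V$, which proves the first assertion.

Now let $\hat\psi(0)=0$. Write an edge between $\Omega_i$ and $\Omega_j$ as $\{0<x<L,\ y=0\}$, with $\Omega_i$ above it. For small $c$, the region $0<y<cx(L-x)$ lies in $\Omega_i$ and its mirror image lies in $\Omega_j$. Extend $\chi$ from the edge to this region by
$$X(x,y)=\chi(x,0)\,\phi\big(y/(cx(L-x))\big),$$
where $\phi$ is smooth, equals one near 0, and vanishes near 1. Then $|\nabla X|\lesssim1/r$, and $X=0$ where $r(x,0)<r_0/8$.

Let $Z$ be either $U$ or the mirror image of $V|_{\Omega_j}$. Both solve the differential equation, so
$$\int_0^L\chi(\partial_nU\,\bar Z-U\partial_n\bar Z)\,dx=\iint\nabla X\cdot(\bar Z\nabla U-U\nabla\bar Z).\tag{5.13}$$
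Interior estimates give $|U|+y|\nabla U|\lesssim U^*(x)$, and likewise for $Z$. By (5.12), the part $y>h$ is bounded by
$$C\ell\int_{r\ge r_0/8}\frac{U^*Z^*}r\,dx\lesssim\ell\varepsilon b.$$
By (5.10)–(5.12), the first term on the part $y<h$ is bounded by
$$C\|\nabla U\|\Big(h\int_{r\ge r_0/8}\frac{(Z^*)^2}{r^2}\,dx\Big)^{1/2}\lesssim\big(h^{-1/4}b\big)^{1/2}\big(hr_0^{-1}\varepsilon b\big)^{1/2}=\varepsilon b,$$
and the second is treated in the same way. So (5.13) is $O(\ell\varepsilon b)$.

Taking $Z$ to be the reflection of $V$ and summing over both sides of all edges bounds $D_\chi$. Taking $Z=U$ bounds $\operatorname{Im}\langle\chi f,u\rangle$ on each side of each edge. There $m=\pm1+O(\omega/q)$ with a fixed sign, and $(\omega/q)|f||u|\lesssim e$. Hence $|\gamma_\chi|\lesssim b$. ∎

### 5.3. Proof of Theorem 5.1

Suppose $|\zeta|\le1+c_0h^{1/4}$. We derive a contradiction for small $c_0$ and $h$. We distinguish two cases by means of a small constant $c_1$.

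*Case 1: $|\zeta-1|\le c_1/\ell$.* By (5.3), $|D|\lesssim\ell(a+a')$. The function $m$ vanishes for $r\le r_0$ and has an extension to each subdomain to which (5.4) applies, so $|\gamma|\lesssim\ell a$. Identity (5.6) gives $|\zeta-1|b\lesssim\ell(a+a')$. Inserting these bounds in (5.7), we obtain
$$a+a'\le(\operatorname{Re}\zeta-1)b+C\ell|\zeta-1|(a+a').$$
Fix $c_1$ so that $Cc_1\le1/2$. Then $a\le2c_0h^{1/4}b$, which contradicts (5.10) for small $c_0$.

*Case 2: $|\zeta-1|>c_1/\ell$.* Let $\chi$ be the square of a cutoff that vanishes for $r\le r_0/8$ and equals one for $r\ge r_0/4$. Put $\theta=1-\chi$. We show that both $b_\theta$ and $b_\chi$ are small fractions of $b$.

Let $\psi$ be a cutoff equal to one for $r\le r_0/2$ and to zero for $r\ge r_0$. By (5.8), (5.9), and Lemma 5.2,
$$\mathcal E(\psi U)+\mathcal E(\psi V)\lesssim\varepsilon b+h^{1/4}b\lesssim\varepsilon b.\tag{5.14}$$
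Elementwise interpolation, Hardy's inequality, and (5.10) give
$$\|I_h(\psi U_h)-\psi U_h\|_{H^1}\lesssim\ell\,(h/r_0)\|U_h\|_{H^1}\lesssim\ell\sqrt{\varepsilon b}.$$
With (5.4), (5.11), and (5.14), this shows that $\|\psi u\|_A\lesssim\ell\sqrt{\varepsilon b}$. Similarly $\|\psi v\|_B\lesssim\ell\sqrt{\varepsilon b}$. By (5.3), $\|\psi u\|_B+\|\psi v\|_A\lesssim\ell^2\sqrt{\varepsilon b}$.

For $y\in W$ with discrete minimal energy extension $Y_h$,
$$|\langle\theta f,y\rangle|=\Big|\sum_ia_i\big(U_h,I_h(\theta Y_h)\big)\Big|\lesssim\ell\|U_h\|_{H^1(r\le r_0/2)}\|y\|_A\lesssim\ell\sqrt{\varepsilon b}\,\|y\|_A.$$
Likewise $|\langle\theta g,y\rangle|\lesssim\ell\sqrt{\varepsilon b}\,\|y\|_B$. Since $\theta=\theta\psi$, we conclude that $|a_\theta|+|D_\theta|\lesssim\ell^3\varepsilon b$. Identity (5.6) then gives
$$b_\theta\lesssim\ell^4\varepsilon b.$$

For the weight $\chi$, divide (5.6) by $1-\bar\zeta$ and take real parts:
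$$b_\chi=\operatorname{Re}\frac{D_\chi}{1-\bar\zeta}+\frac{|\zeta|^2-1}{|1-\zeta|^2}\,a_\chi.$$
The first term is $O(\ell^2\varepsilon b)$ by Lemma 5.2. For the second there are three possibilities.

- If $|\zeta|\le1$, then $a_\chi\ge-C\varepsilon b$ bounds it above by $C\ell^2\varepsilon b$.
- If $|\zeta|>1$ and $|1-\zeta|\ge1$, then (5.10) bounds it by $Cc_0b$.
- If $|\zeta|>1$ and $|1-\zeta|<1$, then $|1+\zeta|>1$. So (5.6) and Lemma 5.2 give $|a_\chi|\lesssim b$, and the term is $O(\ell^2h^{1/4}b)$.

Altogether,
$$b=b_\theta+b_\chi\le C(c_0+\ell^4\varepsilon)\,b,$$
with $C$ independent of $c_0\le1$. Since $b>0$, this is impossible for small $c_0$ and $h$. Every eigenvalue therefore has modulus less than $(1+c_0h^{1/4})^{-1}$. ∎

## 6. Conclusion

For the planar model problem with a closed Lipschitz interface, two constant Robin parameters deliver the exponent $1/4$ exactly when the interface is $C^{1,1/2}$. Below this threshold, the growth of the optimal iteration count determines the Hölder exponent of the tangent. At a polygonal corner the second parameter brings no gain in order, and the half-plane parameters cause divergence. Letting the parameters merge near the vertices restores the predicted exponent on polygonal decompositions of a convex polygon, with cross points and with only diagonal changes to the subdomain matrices.

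These results concern the spectral radius of the stationary iteration. They do not imply divergence under relaxation [3] or Krylov acceleration. The constants depend on the decomposition, and we have not considered coarse spaces. The necessity of the regularity condition and the grading theorem are proved only in two dimensions.

## References

[1] S. Bergman and M. Schiffer, *Kernel functions and conformal mapping*, Compositio Math., 8 (1951), pp. 205–249.

[2] A.-S. Bonnet-Ben Dhia, L. Chesnel, and P. Ciarlet, Jr., *T-coercivity for scalar interface problems between dielectrics and metamaterials*, ESAIM Math. Model. Numer. Anal., 46 (2012), pp. 1363–1387.

[3] W. Chen, X. Xu, and S. Zhang, *On the optimal convergence rate of a Robin-Robin domain decomposition method*, J. Comput. Math., 32 (2014), pp. 456–475.

[4] X. Claeys and E. Parolin, *Robust treatment of cross points in optimized Schwarz methods*, arXiv:2003.06657.

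[5] M. Dauge, *Elliptic Boundary Value Problems on Corner Domains*, Lecture Notes in Math. 1341, Springer, Berlin, 1988.

[6] M. J. Gander, *Optimized Schwarz methods*, SIAM J. Numer. Anal., 44 (2006), pp. 699–731.

[7] M. J. Gander and O. Dubois, *Optimized Schwarz methods for a diffusion problem with discontinuous coefficient*, Numer. Algorithms, 69 (2015), pp. 109–144.

[8] M. J. Gander and F. Kwok, *Best Robin parameters for optimized Schwarz methods at cross points*, SIAM J. Sci. Comput., 34 (2012), pp. A1849–A1879.

[9] M. J. Gander and K. Santugini, *Cross-points in domain decomposition methods with a finite element discretization*, arXiv:1404.4698.

[10] M. J. Gander and Y. Xu, *Optimized Schwarz methods with nonoverlapping circular domain decomposition*, Math. Comp., 86 (2017), pp. 637–660.

[11] D. Jerison and C. E. Kenig, *The inhomogeneous Dirichlet problem in Lipschitz domains*, J. Funct. Anal., 130 (1995), pp. 161–219.

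[12] C. E. Kenig, *Harmonic Analysis Techniques for Second Order Elliptic Boundary Value Problems*, CBMS Reg. Conf. Ser. Math. 83, AMS, Providence, RI, 1994.

[13] D. Khavinson, M. Putinar, and H. S. Shapiro, *Poincaré's variational problem in potential theory*, Arch. Ration. Mech. Anal., 185 (2007), pp. 143–184.

[14] P.-L. Lions, *On the Schwarz alternating method. III: A variant for nonoverlapping subdomains*, in Third International Symposium on Domain Decomposition Methods for Partial Differential Equations, SIAM, Philadelphia, 1990.

[15] S. H. Lui, *A Lions non-overlapping domain decomposition method for domains with an arbitrary interface*, IMA J. Numer. Anal., 29 (2009), pp. 332–349.

[16] S. H. Lui, *Convergence estimates for an higher order optimized Schwarz method for domains with an arbitrary interface*, J. Comput. Appl. Math., 235 (2010), pp. 301–314.

[17] C. Pechstein, *A unified theory of non-overlapping Robin-Schwarz methods: continuous and discrete, including cross points*, arXiv:2204.03436.

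[18] Ch. Pommerenke, *Boundary Behaviour of Conformal Maps*, Springer, Berlin, 1992.

[19] L. Qin and X. Xu, *On a parallel Robin-type nonoverlapping domain decomposition method*, SIAM J. Numer. Anal., 44 (2006), pp. 2539–2558.

[20] A. Toselli and O. Widlund, *Domain Decomposition Methods: Algorithms and Theory*, Springer, Berlin, 2005.

[21] X. Xu and L. Qin, *Spectral analysis of Dirichlet–Neumann operators and optimized Schwarz methods with Robin transmission conditions*, SIAM J. Numer. Anal., 47 (2010), pp. 4540–4568.
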